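# THE LONGEST INCREASING SUBSEQUENCE OF SOME LONG-RANGE DEPENDENT SEQUENCES: FROM TRACY–WIDOM TO HERMITE LIMITS

Claude

*Autonomous unpublished manuscript*

Consider observations $Y_j=G(X_j)$, where $(X_j)$ is a nondeterministic stationary standard Gaussian sequence whose covariance varies regularly with index $-D$, $0<D<1$. We assume that $Y_j$ has a continuous distribution and that $G$ satisfies a bounded variation condition, which holds for strictly monotone functions and nonconstant polynomials. Let $m$ be the Hermite rank of the empirical process of the $Y_j$. We show that the length of the longest increasing subsequence has a phase transition at $mD=2/3$, inside the long-range dependent region. Its limit law is Tracy–Widom for $mD>2/3$, and that of an integral with respect to a Hermite process for $mD<2/3$. If $mD=2/3$ and the covariance is asymptotic to a constant times a power, the limit is an independent sum of the two. The gaps between the top rows of the Robinson–Schensted shape keep their Airy limit whenever $mD>2/5$.

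*AMS subject classifications.* Primary 60F05, 62G30; secondary 60G18, 60K35.

*Key words and phrases.* Ulam's problem, long-range dependence, Hermite rank, reduction principle, Airy ensemble.

## 1. Introduction

Given distinct numbers $Y_1,\dots,Y_N$, let $\ell_k$ be the largest total length of $k$ disjoint increasing subsequences. Put $\ell_0=0$ and $\lambda_k=\ell_k-\ell_{k-1}$. Then $\lambda_1$ is the length of the longest increasing subsequence, and $\lambda_1\ge\lambda_2\ge\cdots$ are the rows of the Robinson–Schensted shape [Greene (1974)]. For i.i.d. continuous observations,

$$\big(N^{-1/6}(\lambda_i-2\sqrt N)\big)_{i\le k}\to_d(\zeta_i)_{i\le k},\tag{1.1}$$

where $\zeta_1>\zeta_2>\cdots$ is the Airy ensemble and $\zeta_1$ has the GUE Tracy–Widom law [see Baik, Deift and Johansson (1999), Borodin, Okounkov and Olshanski (2000) and Johansson (2001)].

We ask how much dependence (1.1) tolerates, and what replaces it when it fails. Let $(X_j)_{j\in\mathbf Z}$ be a stationary Gaussian sequence with $N(0,1)$ marginals and

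$$r(n)=EX_0X_n=n^{-D}L(n),\qquad n\ge1,\quad 0<D<1,\tag{1.2}$$

with $L$ slowly varying and eventually positive. We suppose that $X_0$ is not determined by its past. Equivalently, the density $f$ of the absolutely continuous part of the spectral measure satisfies

$$\int_{-\pi}^{\pi}\log f(u)\,du>-\infty.\tag{1.3}$$

Fractional Gaussian noise and fractional ARIMA sequences have this property.

Let $Y_j=G(X_j)$ have a continuous c.d.f. $F$, so that $U_j=F(Y_j)$ is uniform on $(0,1)$. Write $H_q$ for the Hermite polynomials, $h_q=H_q/\sqrt{q!}$, and

$$g_q(x)=E\big(h_q(X_1)\mid U_1=x\big),\qquad m=\min\{q\ge1:g_q\ne0\}.$$

Since $J_q(y)=E1\{Y_1\le y\}H_q(X_1)=\sqrt{q!}\int_0^{F(y)}g_q$, the index $m$ is the Hermite rank of the class of indicators, as introduced by Dehling and Taqqu (1989). For $mD<1$ they proved that

$$d_N^{-1}\sum_{j\le Nt}\big(1\{Y_j\le y\}-F(y)\big)\to_d\frac{J_m(y)}{m!}Z_m(t)\tag{1.4}$$

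as processes in $(y,t)$. Here $Z_m$ is the Hermite process of order $m$ with $EZ_m(1)^2=1$, and

$$d_N^2=\operatorname{Var}\sum_{j\le N}H_m(X_j)\sim\frac{m!}{H(2H-1)}N^{2H}L^m(N),\qquad H=1-\frac{mD}2 .$$

For $mD>1$ the normalization is $\sqrt N$ and the limit is Gaussian [Csörgő and Mielniczuk (1996)].

Reduction principles of this kind govern many $U$-statistics and rank statistics [see also Lévy-Leduc, Boistard, Moulines, Taqqu and Reisen (2011) and Dehling, Rooch and Taqqu (2013)]. The variable $\lambda_1$ is also a function of the two-parameter empirical process, but (1.4) says nothing about it. Changing $O(\sqrt N)$ observations can double $\lambda_1$ without affecting the limit in (1.4). We shall prove a reduction principle which retains the order relations between individual observations. It requires a condition on $G$.

**DEFINITION.** The function $G$ is *regular* if $F$ is continuous and the $g_q$ have right-continuous versions for which

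$$v_q(a)=\sup_{[a,1-a]}|g_q|+\operatorname{TV}(g_q;[a,1-a])$$

is finite for $0<a<1/2$ and satisfies the following as $a\to0$.

(R1) $v_q(a)=O(a^{-\varepsilon})$ for each $q$ and each $\varepsilon>0$.

(R2) For each $s\in(0,1)$ there is $\theta\in[0,1/2)$ with $\sum_q s^qv_q(a)=O(a^{-\theta})$.

For $mD<1$ define

$$I=\frac1{\sqrt{m!}}\int_0^1g_m(t)\,dZ_m(t)$$

by $L^2$ approximation with step functions. This variable belongs to the $m$th Wiener chaos, and

$$EI^2=\frac{H(2H-1)}{m!}\int_0^1\!\!\int_0^1g_m(t)g_m(u)|t-u|^{2H-2}\,dt\,du\in(0,\infty).$$

**THEOREM 1.1.** *Assume* (1.2) *and* (1.3), *let $G$ be regular, and fix $k\ge1$.*

(i) *If $mD>2/3$, then* (1.1) *holds.*

(ii) *If $mD=2/3$ and $N^{-2/3}d_N\to c<\infty$, then*

$$\big(N^{-1/6}(\lambda_i-2\sqrt N)\big)_{i\le k}\to_d(\zeta_i+cI)_{i\le k},$$

*where $(\zeta_i)$ and $I$ are independent.*

(iii) *If $mD<2/3$, or if $mD=2/3$ and $N^{-2/3}d_N\to\infty$, then*

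$$\big(\sqrt N\,d_N^{-1}(\lambda_i-2\sqrt N)\big)_{i\le k}\to_d(I,\dots,I).$$

(iv) *If $mD>2/5$, then*

$$\big(N^{-1/6}(\lambda_1-\lambda_i)\big)_{i\le k}\to_d(\zeta_1-\zeta_i)_{i\le k}.$$

*When $mD<1$, each convergence holds jointly with that of the finite-dimensional distributions in* (1.4), *with $(\zeta_i)$ independent of $Z_m$.*

**REMARK 1.** For $2/3<mD<1$, the empirical process is dominated by long memory while $\lambda_1$ behaves as in the i.i.d. case. For $2/5<mD<2/3$, long memory moves the top rows by a common random amount and leaves their Airy spacings intact. The two variables that separate in (1.4) meet again in $I$, because a longest increasing subsequence follows the diagonal $F(y)=t$.

**REMARK 2.** Unlike (1.4), the theorem uses (1.3) and regularity of $G$. We do not know how far these can be weakened, or whether (iv) holds for $mD\le2/5$.

**EXAMPLE 1.** Let $G$ be strictly increasing and let $\Phi$ be the $N(0,1)$ c.d.f. Then $g_q=h_q\circ\Phi^{-1}$ and $m=1$, so $I=\int_0^1\Phi^{-1}\,dZ_1$ is Gaussian. To check regularity, use Mehler's identity $\sum_qs^qh_q(z)^2=(1-s^2)^{-1/2}e^{sz^2/(1+s)}$. It gives

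$$|h_q(z)|\le C_s\,s^{-q/2}\exp\frac{sz^2}{2(1+s)},\qquad0<s<1.\tag{1.5}$$

We have $h_q'=\sqrt q\,h_{q-1}$, and $|\Phi^{-1}|\le\sqrt{2\log(1/a)}$ on $[a,1-a]$. Hence, for $q\ge1$, $0<s<1$ and $\varepsilon>0$,

$$v_q(a)\le C_{s,\varepsilon}\sqrt q\,s^{-q/2}a^{-s/(1+s)-\varepsilon}.\tag{1.6}$$

Small $s$ gives (R1), and $s/(1+s)<1/2$ gives (R2). Strictly decreasing $G$ are treated in the same way.

**EXAMPLE 2.** Let $G$ be a nonconstant polynomial. Then $g_q(x)=\sum_b\pi_b(x)h_q(z_b(x))$, where the $z_b(x)$ are the real roots of $G(z)=F^{-1}(x)$ and the probabilities $\pi_b$ are proportional to $e^{-z_b^2/2}/|G'(z_b)|$. As functions of $F^{-1}(x)$, the roots and the weights are definable in the real exponential field. They are therefore piecewise monotone, with finitely many pieces [Wilkie (1996) and van den Dries (1998), Chapter 3].

For $x$ near $0$ or $1$, any unbounded roots consist of either a single root or two roots with bounded sum. Thus $|z_b|\le\sqrt{2\log(1/a)}+C$ on $[a,1-a]$. So (1.6) holds again and $G$ is regular.

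For $G(z)=z^2$ we get $m=2$. The transition occurs at $D=1/3$, and below it the limit is the non-Gaussian variable

$$I=\frac12\int_0^1\Big\{\Phi^{-1}\Big(\frac{1+t}2\Big)^2-1\Big\}\,dZ_2(t).$$

**EXAMPLE 3.** Every rank $m$ is attained by a regular $G$. We iterate the use of Liapounov's theorem in Example 3 of Dehling and Taqqu (1989). Given $n$ and a measurable $0\le u\le1$, there is a set $A$ with $\int_Ah_q\,d\Phi=\int uh_q\,d\Phi$ for $0\le q\le n$ [see the proof of Theorem 5.5 in Rudin (1973)].

First take $n=m$, and let $u-1/2$ be a small multiple of $1_{[-1,1]}P_m/\Phi'$, with $P_m$ the Legendre polynomial. This splits $\mathbf R$ into two sets of probability $1/2$. On each of them $h_1,\dots,h_{m-1}$ have average zero and $h_m$ does not. Next, for $l\ge1$, split each set $A$ of generation $l$ by taking $u=\frac121_A$ and $n=m4^l$.

Let the binary digits of $G(z)$ record the successive halves containing $z$. Then $G(X_1)$ is uniform and the rank is $m$. For $q\le m4^l$, the function $g_q$ is constant on the dyadic intervals of length $2^{-l}$ and is bounded by $2^{l/2}$. Hence $v_q(a)\le Cq$ for $q\ge1$.

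**Earlier work and method.** Relation (1.1) is known for a class of conjugation-invariant permutations [Kammoun (2018)]. Markov sequences on a finite alphabet lead instead to Brownian functionals [see Houdré and Kidonakis (2026)]. Gaussian and Tracy–Widom fluctuations compete in some exactly solvable models with random parameters [Gravner, Tracy and Widom (2002) and Johansson (2007)]. We know of no earlier limit law for $\lambda_1$ for long-range dependent stationary sequences.

The form of $I$ is suggested by linearizing the variational formula of Deuschel and Zeitouni (1995). Our proof places the sample inside a Poisson process by the soft local times of Popov and Teixeira (2015). This embedding does not preserve order. The main step is to repair it near the diagonal by two area-preserving shears, one for each direction of comparison. Long subsequences are then confined by iterating a curvature argument of the kind used by Johansson (2000).

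**Structure of the paper.** Section 2 gives consequences for tests of trend. Section 3 states and proves the reduction principle, from which Theorem 1.1 is deduced in Section 4.

## 2. Applications to tests for trend

Under long-range dependence, rank procedures usually need a normalization involving the unknown $d_N$, as in Dehling, Rooch and Taqqu (2013). Tests based on increasing subsequences can avoid this. Fix $\alpha\in(0,1)$. The laws of $\zeta_1$ and $\zeta_1-\zeta_2$ are continuous, so we may choose $u_\alpha$ and $u'_\alpha$ with $P(\zeta_1>u_\alpha)=P(\zeta_1-\zeta_2>u'_\alpha)=\alpha$. Consider the rejection regions calibrated for i.i.d. data,

$$\mathcal A_N=\{\lambda_1>2\sqrt N+u_\alpha N^{1/6}\},\qquad\mathcal A'_N=\{\lambda_1-\lambda_2>u'_\alpha N^{1/6}\}.$$

We discuss only their levels. Parts (i) and (iv) of Theorem 1.1 give the following at once.

**COROLLARY 1.** *Under the assumptions of Theorem* 1.1, *$P(\mathcal A_N)\to\alpha$ if $mD>2/3$, and $P(\mathcal A'_N)\to\alpha$ if $mD>2/5$.*

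**COROLLARY 2.** *Let $(X_j)$ be fractional Gaussian noise with Hurst index $H\in(1/2,1)$, and let $G$ be strictly increasing. Then*

$$P(\mathcal A_N)\to\begin{cases}\alpha,&H<2/3,\\P(\zeta_1+I>u_\alpha),&H=2/3,\\1/2,&H>2/3.\end{cases}$$

*In the middle case $I$ is a centered normal variable, independent of $\zeta_1$, with variance*

$$\frac29\int_0^1\!\!\int_0^1\Phi^{-1}(t)\Phi^{-1}(u)|t-u|^{-2/3}\,dt\,du .$$

*Moreover, $P(\mathcal A'_N)\to\alpha$ for all $H<4/5$.*

**PROOF.** Here $m=1$, $D=2-2H$ and $d_N=N^H$. Apply Theorem 1.1 and Example 1. For $H>2/3$ we have $N^{1/6}=o(d_N/\sqrt N)$, so the limit is $P(I>0)=1/2$. □

## 3. The reduction principle for increasing subsequences

In this section $G$ is regular and (1.3) holds. In place of (1.2) we assume only

$$|r(n)|\le Cn^{-D}\quad(n\ge1),\qquad0<mD<1.\tag{3.1}$$

Put $H=1-mD/2$ and $Q=[1/D]$. For $g\in L^2(0,1)$ let

$$\Theta_{N,q}(g)=\sum_{j=1}^N\Big(N\int_{(j-1)/N}^{j/N}g\Big)h_q(X_j),\qquad\Theta_N=\sum_{q=m}^Q\Theta_{N,q}(g_q).$$

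We realize $X$ as $V+W$, where $V$ and $W$ are independent centered stationary Gaussian sequences. The sequence $W$ has spectral density $\frac12\min(f,1)$, and $V$ carries the rest of the spectral measure.

**THEOREM 3.1 (Reduction principle).** *Fix $k$, and set $\lambda_i^*=\lambda_i-2\sqrt N-\Theta_N/\sqrt N$.*

(a) *If $H<4/5$, then for every bounded continuous $\psi$ on $\mathbf R^k$,*

$$E\big(\psi(N^{-1/6}\lambda_1^*,\dots,N^{-1/6}\lambda_k^*)\mid V\big)\to E\psi(\zeta_1,\dots,\zeta_k)\quad\text{in probability.}$$

(b) *If $H\ge4/5$, then $\lambda_i^*=O_P(N^{H/(2-H)-1/2+\varepsilon})$ for $i\le k$ and every $\varepsilon>0$.*

We begin with the conditional densities of the observations. Let $W_j'=E(W_j\mid W_i,\ i<j)$. By (1.3) and the Kolmogorov–Szegő formula, the i.i.d. innovations $W_j-W'_j$ have positive variance. Thus $\nu^2=EV_j^2$ and $\rho^2=E(V_j+W_j')^2$ satisfy $0<\nu\le\rho<1$. With $\mathcal F_j=\sigma(V;\ W_i,\ i\le j)$, put

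$$\begin{aligned}\xi_{q,j}&=E(h_q(X_j)\mid\mathcal F_{j-1})=\rho^qh_q\big((V_j+W'_j)/\rho\big),\\ \eta_{q,j}&=E(h_q(X_j)\mid V)=\nu^qh_q(V_j/\nu).\end{aligned}$$

By Mehler's formula, the conditional law of $X_j$ given $\mathcal F_{j-1}$ has density $\sum_q\xi_{q,j}h_q$ with respect to $d\Phi$. Hence $U_j$ has conditional density

$$p_j(x)=1+\sum_{q\ge m}\xi_{q,j}\,g_q(x).\tag{3.2}$$

The series converges locally uniformly, by (1.5) and (R2). So $p_j$ is right-continuous, and therefore nonnegative everywhere.

The $U_j$ are a.s. distinct and are ordered like the $Y_j$. Call a finite planar set a *chain* if it can be listed with both coordinates increasing. Write $\ell_k(A)$ for the largest total size of $k$ disjoint chains in $A$. Then $\ell_k$ is this quantity for the *sample points* $(j,U_j)$, $1\le j\le N$.

The covariance operators of $W$ and of its innovations are bounded on $\ell^2$, and hence so is that of $W'$. The Gaussian Poincaré inequality, applied given $V$, yields for $q\ge1$ and real $c_j$

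$$\begin{aligned}E\Big(\sum_jc_j(h_q(X_j)-\eta_{q,j})\Big)^2&\le Cq\sum_jc_j^2,\\E\Big(\sum_jc_j(\xi_{q,j}-\eta_{q,j})\Big)^2&\le Cq\rho^{2q}\sum_jc_j^2.\end{aligned}\tag{3.3}$$

The first lemma is the construction of Popov and Teixeira (2015), Section 4.

**LEMMA 3.1.** *One can construct $(V,W)$ together with a unit Poisson process $\Pi$ on $\mathbf R\times(0,1)$ independent of $V$, and i.i.d. standard exponential variables $T_j$ independent of $(V,W)$, such that the following holds. If*

$$A_n(x)=\sum_{j=1}^nT_jp_j(x),\qquad z_j=(A_j(U_j),U_j),$$

*then for all $n\ge0$*

$$\Pi\cap\{(y,x):0<y\le A_n(x)\}=\{z_1,\dots,z_n\}.\tag{3.4}$$

**PROOF.** Start with $V$, $(W_i)_{i\le0}$ and an independent $\Pi$. Suppose that after $j-1$ steps the points $(y-A_{j-1}(x),x)$, for $(y,x)\in\Pi$ with $y>A_{j-1}(x)$, form a unit Poisson process independent of all variables constructed so far.

On $\{p_j>0\}$, divide their first coordinates by $p_j(x)$. The result is a Poisson process of intensity $dt\,p_j(x)\,dx$. Let $(T_j,U_j)$ be its first point. Its coordinates are conditionally independent, with the exponential law and the density $p_j$. By the strong Markov property, the remaining points, shifted by $T_jp_j(x)$, again form an independent unit Poisson process.

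Finally, use independent randomness to draw $W_j$ from its conditional law given $\mathcal F_{j-1}$ and $F(G(X_j))=U_j$. This completes the induction. □

We now fix the constants. Choose $s\in(\rho,1)$, the corresponding $\theta$ in (R2), and $\kappa>0$ with $\theta(\frac13+\kappa)<\frac16-2\kappa$. In particular $\kappa<1/12$. Put

$$a=N^{-1/3-\kappa},\qquad K=[a,1-a],\qquad\omega=\min\Big(\frac16,\frac{1-H}{2-H}\Big).$$

Let $\delta>0$ be any number with $6\delta<\min(\kappa,\omega)$. Throughout, $N$ is large, and "with high probability" means with probability tending to 1. Regularity gives

$$\sum_{q=m}^Qv_q(a)\le N^\delta,\qquad N^{1/2+\delta}\sum_{q\ge0}s^qv_q(a)\le N^{2/3-\kappa}.\tag{3.5}$$

Let $B_q(n)=\sum_{j=1}^n\eta_{q,j}$ for $m\le q\le Q$. Set $B_0(n)=n$, and $B_q=0$ for $q>Q$. For $q=0$ and $q\ge m$ define

$$R_q(n)=\sum_{j=1}^nT_j\xi_{q,j}-B_q(n),$$

and let $R_q=0$ for the other $q$. Extend $A$, $B_q$ and $R_q$ to real $t\in[0,N]$ by linear interpolation. Then $A_t(x)$ is nondecreasing in $t$, and by (3.2),

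$$A_t(x)=t+\sum_{q=m}^Qg_q(x)B_q(t)+\sum_{q\ge0}g_q(x)R_q(t).\tag{3.6}$$

**LEMMA 3.2.** *The following event $\Omega_N$ has high probability: for all $t,t'\in[0,N]$,*

$$|B_q(t)-B_q(t')|\le N^\delta|t-t'|^H\quad(m\le q\le Q),\qquad|R_q(t)|\le s^qN^{1/2+\delta}\quad(q\ge0).$$

**PROOF.** For $m\le q\le Q$, Jensen's inequality and (3.1) give

$$EB_q(n)^2\le\sum_{i,j\le n}|r(i-j)|^m\le Cn^{2H}.$$

The increments of $B_q$ are stationary and lie in a fixed Wiener chaos, where all moments are comparable [Janson (1997), Theorem 5.10]. So for integers $n\ne n'$ and every $p\ge2$,

$$P\big(|B_q(n)-B_q(n')|>\tfrac13N^\delta|n-n'|^H\big)\le C_pN^{-p\delta}.$$

A union bound and interpolation prove the first assertion.

An increment of $R_q$ over $n$ consecutive indices consists of $\sum(T_j-1)\xi_{q,j}$, of $\sum(\xi_{q,j}-\eta_{q,j})$ and, if $q>Q$, of $\sum\eta_{q,j}$. The first sum has second moment $n\rho^{2q}$, and the second is covered by (3.3).

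For the third, the covariance sequence $r_W$ of $W$ is in $\ell^2$, while $r\in\ell^{Q+1}$ and $Q+1\ge2$. Thus $r_V=r-r_W\in\ell^{Q+1}$. As $|r_V|\le\rho^2$, the second moment $\sum_{i,j}r_V(i-j)^q$ is at most $Cn\rho^{2q}$.

Decomposing $[0,n]$ into dyadic intervals now gives

$$E\max_{n\le N}R_q(n)^2\le C(q+1)\rho^{2q}N\log^2N.$$

Apply Chebyshev's inequality and sum over $q$, using $\rho<s$. □

Next we define the shears. Let $\tilde g_q$ equal $g_q$ on $K$, $g_q(a)$ on $[0,a)$ and $g_q(1-a)$ on $(1-a,1]$. Put

$$\Delta(t)=\sum_{q=m}^Q\int_0^t\tilde g_q(u/N)\,dB_q(u),\qquad M=N+\Delta(N),$$

$$\beta(x)=\sum_{q=m}^Q\int_{(a,x]}B_q(Nu)\,dg_q(u),\qquad x\in K.$$

These quantities depend only on $V$. Integration by parts gives

$$\Delta(Nx)=\sum_{q=m}^Qg_q(x)B_q(Nx)-\beta(x),\qquad x\in K.\tag{3.7}$$

Let $w_*=N^{-\omega+5\delta}$. From now on $w$ ranges over the numbers $\max(N^{-l\delta},w_*)$, $l=0,1,\dots$. The number of distinct values does not depend on $N$. Define

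$$S_w=\{(t,x)\in[0,N]\times K:|t-Nx|\le Nw\},$$

$$\Gamma_w=N^{2\delta}(Nw)^H+N^{2/3-\kappa},\qquad e_w=N^{-1/2}\Gamma_w+N^{1/6+\delta}.$$

Since $w\ge w_*$, we have $w\ge w^{2-H}\ge N^{H-1+5\delta}$ and $w^2\ge N^{-1/3+4\delta}$. Consequently

$$Na\le\Gamma_w\le\sqrt N\,e_w\le3N^{1-3\delta}w^2,\qquad N^{H+2\delta}\le N^{1-3\delta}w.\tag{3.8}$$

For $x\in K$ let

$$\gamma_w(x)=N^\delta(Nw)^H\sum_{q=m}^Q\operatorname{TV}(g_q;[a,x])+N^{1/2+\delta}\sum_{q\ge0}s^q\operatorname{TV}(g_q;[a,x]).$$

This function is nonrandom and nondecreasing, and $0\le\gamma_w\le\Gamma_w$ by (3.5). Finally, put

$$\Psi_w^\pm(t,x)=A_t(x)-\beta(x)\pm\gamma_w(x).$$

**LEMMA 3.3.** *On $\Omega_N$ the following hold.*

(a) *For $t,t'\in[0,N]$,*

$$|\Delta(t)-\Delta(t')|\le N^{2\delta}|t-t'|^H\le\tfrac12(|t-t'|+\Gamma_w).$$

*In particular, $\sup|\Delta|\le N^{1-3\delta}w$ and $M\sim N$.*

(b) *For $(t,x)\in S_w$, $\ |\Psi_w^\pm(t,x)-t-\Delta(t)|\le3\Gamma_w$.*

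(c) *If $(t,x),(t',x')\in S_w$ and $x<x'$, then*

$$\Psi_w^-(t,x)<\Psi_w^-(t',x')\ \Longrightarrow\ t<t'\ \Longrightarrow\ \Psi_w^+(t,x)\le\Psi_w^+(t',x').$$

**PROOF.** For the first inequality in (a), integrate by parts against $B_q(\cdot)-B_q(t')$ and use (3.5). For the second, the middle term is at most $\frac12|t-t'|$ when $|t-t'|\ge\sqrt N$, because $4\delta<1-H$. Otherwise it is at most $N^{1/2+2\delta}\le\frac12\Gamma_w$. The bound on $\sup|\Delta|$ follows from (3.8).

By (3.6) and (3.7),

$$A_t(x)-\beta(x)=t+\Delta(Nx)+\sum_{q=m}^Qg_q(x)\big(B_q(t)-B_q(Nx)\big)+\sum_{q\ge0}g_q(x)R_q(t).$$

On $S_w$, the first sum and the difference $\Delta(Nx)-\Delta(t)$ are each at most $N^{2\delta}(Nw)^H$ in absolute value. The last sum is at most $N^{2/3-\kappa}$. This proves (b).

For (c), take $(t,x),(t,x')\in S_w$ with $x<x'$. The increment of $A_t-\beta$ from $x$ to $x'$ equals

$$\sum_{q=m}^Q\int_{(x,x']}\big(B_q(t)-B_q(Nu)\big)\,dg_q(u)+\sum_{q\ge0}R_q(t)\big(g_q(x')-g_q(x)\big).$$

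Its absolute value is at most $\gamma_w(x')-\gamma_w(x)$. Thus, along vertical segments of $S_w$, $\Psi_w^+$ is nondecreasing and $\Psi_w^-$ is nonincreasing. Both are nondecreasing in $t$.

Now take two points as in (c). If $t<t'$, they are joined inside $S_w$ by finitely many rightward and upward segments. Indeed, one may move alternately right and up, as far as the strip and the rectangle $[t,t']\times[x,x']$ allow. This gives the second implication.

If $t'\le t$, then $t'-Nx'\le t-Nx'\le t-Nx$, so $(t,x')\in S_w$. Hence

$$\Psi^-_w(t',x')\le\Psi^-_w(t,x')\le\Psi^-_w(t,x),$$

which gives the first implication. □

Define the sheared point processes and the rectangles

$$\Pi_w^\pm=\{(y-\beta(x)\pm\gamma_w(x),\,x):(y,x)\in\Pi,\ x\in K\},$$

$$\mathcal R_w^\pm=[\mp4\Gamma_w,\ M\pm4\Gamma_w]\times K.$$

The shears preserve area and depend only on $V$. Therefore, *given $V$, each $\Pi_w^\pm$ is a unit Poisson process on $\mathbf R\times K$ and each $\mathcal R_w^\pm$ is a fixed rectangle.* Almost surely, no two points of one of these processes share a coordinate.

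A sample point $(j,U_j)$ with $U_j\in K$ has the *image* $(\Psi_w^\pm(j,U_j),U_j)$ in $\Pi_w^\pm$. On $\Omega_N$, the areas of the rectangles satisfy

$$2|\mathcal R_w^\pm|^{1/2}=2\sqrt M+O(\Gamma_w/\sqrt N).\tag{3.9}$$

We use two known facts about a unit Poisson process $\mathcal P$ in an axis-parallel rectangle of area $n$. First, as $n\to\infty$,

$$\big(n^{-1/6}(\ell_i(\mathcal P)-2i\sqrt n)\big)_{i\le k}\to_d(\zeta_1+\dots+\zeta_i)_{i\le k}\tag{3.10}$$

[Borodin, Okounkov and Olshanski (2000), Theorem 5, together with Greene (1974)].

Second, for $x\ge2$, Seppäläinen (1998) proved that

$$-n^{-1/2}\log P\big(\ell_1(\mathcal P)\ge x\sqrt n\big)\to\mathcal I(x)=2x\operatorname{arccosh}(x/2)-2\sqrt{x^2-4}.$$

Placing independent squares along a diagonal shows that this probability is at most $e^{-\sqrt n\,\mathcal I(x)}$ for every $n>0$. Since $\mathcal I'(x)=2\operatorname{arccosh}(x/2)$, there is $c_0>0$ such that

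$$P\big(\ell_1(\mathcal P)\ge2\sqrt n+u\big)\le\exp\{-c_0\min(u,\,u^{3/2}n^{-1/4})\},\qquad u>0.\tag{3.11}$$

**LEMMA 3.4.** *Fix $C_0$. With high probability the following hold for every $w$ and both signs.*

(a) *Every axis-parallel rectangle $\mathcal R\subset[-2N,2N]\times K$ satisfies*

$$\ell_1(\Pi_w^\pm\cap\mathcal R)\le2|\mathcal R|^{1/2}+N^{1/6+\delta}.$$

(b) *Every chain in $\Pi_w^\pm\cap\mathcal R_w^\pm$ with at least $2\sqrt M-C_0e_w$ points lies in the set $\{|y-Nx|\le CN^{1-3\delta/2}w\}$, where $C$ does not depend on $N$.*

**PROOF.** Use a grid with horizontal mesh $1$ and vertical mesh $|K|/N$. Every rectangle lies in one of $O(N^4)$ grid rectangles whose area exceeds its own by at most 10. Apply (3.11) with $u=\frac12N^{1/6+\delta}$ and take a union bound. This gives (a).

For (b), work on $\Omega_N$. Let a point $(y,x)$ of the chain have coordinates $(u,u')$ after $\mathcal R_w^\pm$ is rescaled to the unit square. Apply (a) to the rectangles before and after this point, and use

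$$\sqrt{uu'}+\sqrt{(1-u)(1-u')}\le1-\tfrac12(u-u')^2 .$$

The chain then has at most $|\mathcal R_w^\pm|^{1/2}\{2-(u-u')^2\}+2N^{1/6+\delta}$ points. By (3.9) and (3.8),

$$(u-u')^2=O(e_w/\sqrt N)=O(N^{-3\delta}w^2).$$

Finally, $|y-Nu|+N|x-u'|=O(\Gamma_w+|M-N|)=O(N^{1-3\delta}w)$. □

**LEMMA 3.5.** *For $w=w_*$ and each fixed $k$, with high probability*

$$\ell_k\ge\ell_k(\Pi_w^-\cap\mathcal R_w^-)\ge2k\sqrt M-Ce_w .$$

**PROOF.** The second inequality follows from (3.9) and from (3.10) applied given $V$.

Take $k$ disjoint chains attaining $\ell_k(\Pi_w^-\cap\mathcal R_w^-)$. Each has at most $2\sqrt M+O(e_w)$ points by Lemma 3.4(a), so each has at least $2\sqrt M-O(e_w)$. By Lemma 3.4(b), all their points $(y,x)$ satisfy $|y-Nx|=o(Nw)$, uniformly.

We claim that each such point is the image of a sample point in $S_w$. Let $n_1$ and $n_2$ be the smallest and largest integers $n$ with $(n,x)\in S_w$, and use Lemma 3.3(a) and (b).

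If $n_1=0$, then $\Psi_w^-(n_1,x)\le3\Gamma_w<y$. Otherwise $n_1\le Nx-Nw+1$, and

$$\Psi_w^-(n_1,x)\le Nx-Nw+o(Nw)<y.$$

If $n_2=N$, then $\Psi_w^-(n_2,x)\ge M-3\Gamma_w>y$. Otherwise

$$\Psi_w^-(n_2,x)\ge Nx+Nw-o(Nw)>y.$$

So $(y,x)$ comes from a point $(y_0,x)\in\Pi$ with $A_{n_1}(x)<y_0<A_{n_2}(x)$. By (3.4), that point is $z_j$ for some $n_1<j\le n_2$, which proves the claim.

By the first implication in Lemma 3.3(c), the $k$ chains are images of $k$ disjoint chains of sample points. □

For the opposite inequality we must control the observations outside $K$.

**LEMMA 3.6.** *With high probability, the following holds for every block of $n$ consecutive indices in $\{1,\dots,N\}$. A chain of sample points from the block, with all $U_j<a$ or with all $U_j>1-a$, has at most $N^\delta(1+\sqrt{na})$ points.*

**PROOF.** Consider first a cell consisting of $n'\le N$ consecutive indices and an interval $J\subset(0,1)$ with $n'|J|\le2$. Split the indices into residue classes modulo $\lceil N^{\delta/4}\rceil$.

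Fix an integer $p$. The covariance matrix of $p$ distinct variables $X_j$ from one class tends to the identity, uniformly in their choice. So for large $N$, their density with respect to the standard Gaussian measure has $L^{4/\delta}$ norm at most 2. By Hölder's inequality, all $p$ corresponding $U_j$ lie in $J$ with probability at most $2|J|^{p(1-\delta/4)}$.

The number of sample points of the class in the cell thus has $p$th factorial moment at most $2(2N^{\delta/4})^p$. It exceeds $N^{\delta/2}$ with probability $O(N^{-p\delta/4})$. Taking $p$ large, the cell contains at most $2N^{3\delta/4}$ sample points, except with probability $O(N^{-5})$.

Given a block of $n$ indices, let $b=\lceil\sqrt{na}\,\rceil$. Cut the block into $b$ consecutive parts of size at most $2n/b$, and cut $(0,a)$, or $(1-a,1)$, into $b$ equal intervals. The resulting cells are of the type above, and a chain meets fewer than $2b$ of them. There are $O(N^4)$ cells over all blocks, so a union bound finishes the proof. □

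The *core* $\mathcal C^\circ$ of a chain $\mathcal C$ of sample points is its part with $U_j\in K$. Call $\mathcal C$ *$w$-confined* if $\mathcal C^\circ\subset S_w$. Every chain is $1$-confined.

**LEMMA 3.7.** *Fix $C_0$. With high probability, for every $w$, every $w$-confined chain satisfies $|\mathcal C|\le2\sqrt M+9e_w$. If also $|\mathcal C|\ge2\sqrt M-C_0e_w$, then $|\mathcal C\setminus\mathcal C^\circ|\le CN^{-\kappa/3}e_w$ and $\mathcal C$ is $\max(N^{-\delta}w,w_*)$-confined.*

**PROOF.** Work on $\Omega_N$ and on the events of Lemmas 3.4 and 3.6. A chain with empty core has $o(\sqrt N)$ points, so assume that the core is nonempty.

Let $i$ and $j$ be the first and last indices of the core, and put $n=i+N-j$. The points before the core lie below $a$, and those after it lie above $1-a$. Since $a\sqrt N\le N^{-\kappa}e_w$, we have

$$2\sqrt{na}\le N^{-\kappa/2}(n/\sqrt N+e_w).$$

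Lemma 3.6 and $6\delta<\kappa$ now give

$$|\mathcal C\setminus\mathcal C^\circ|\le2N^\delta(1+\sqrt{na})\le N^{-\kappa/3}(n/\sqrt N+e_w).\tag{3.12}$$

By Lemma 3.3(b) and (c), the image of the core is a chain of $\Pi_w^+$ inside

$$[\,i+\Delta(i)-3\Gamma_w,\ j+\Delta(j)+3\Gamma_w\,]\times K.$$

Apply Lemma 3.3(a) to $[0,i]$ and to $[j,N]$. It shows that this rectangle lies in $\mathcal R_w^+$ and has area at most $M-n/2+7\Gamma_w$. By Lemma 3.4(a) and concavity of the square root,

$$|\mathcal C^\circ|\le2\sqrt M+8e_w-\frac n{3\sqrt N}.$$

Adding (3.12), we obtain

$$|\mathcal C|\le2\sqrt M+9e_w-\frac n{4\sqrt N},$$

which proves the first assertion.

If $|\mathcal C|\ge2\sqrt M-C_0e_w$, it follows that $n/\sqrt N=O(e_w)$. Then (3.12) gives the stated bound on $|\mathcal C\setminus\mathcal C^\circ|$.

In that case the core has at least $2\sqrt M-(C_0+1)e_w$ points, so Lemma 3.4(b) applies to its image. By Lemma 3.3 and (3.8), a core point and its image differ horizontally by $O(N^{1-3\delta}w)$. Hence every core point $(t,x)$ satisfies

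$$|t-Nx|\le CN^{1-3\delta/2}w\le N^{1-\delta}w.\qquad\square$$

**PROOF OF THEOREM 3.1.** Take $k$ disjoint chains of sample points with total size $\ell_k$. By Lemma 3.5, with high probability $\ell_k\ge2k\sqrt M-Ce_{w_*}$.

Suppose that all $k$ chains are $w$-confined. By Lemma 3.7, each has at most $2\sqrt M+9e_w$ points. Since $e_{w_*}\le e_w$, each has at least $2\sqrt M-(C+9k)e_w$. The same lemma then shows that all are $\max(N^{-\delta}w,w_*)$-confined. Starting from $w=1$, we reach $w_*$ in a bounded number of steps.

From now on $w=w_*$, and we drop the subscript. The images of the cores are disjoint chains in $\Pi^+\cap\mathcal R^+$. Thus, with high probability,

$$\ell_k(\Pi^-\cap\mathcal R^-)\le\ell_k\le\ell_k(\Pi^+\cap\mathcal R^+)+CN^{-\kappa/3}e.\tag{3.13}$$

The same holds for each $i\le k$. Put

$$\chi_i^\pm=N^{-1/6}\big\{\ell_i(\Pi^\pm\cap\mathcal R^\pm)-2i|\mathcal R^\pm|^{1/2}\big\},\qquad\chi_i=N^{-1/6}(\ell_i-2i\sqrt M).$$

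By (3.10), the conditional law given $V$ of each vector $(\chi_i^\pm)_{i\le k}$ converges in probability to the law of $(\zeta_1+\dots+\zeta_i)_{i\le k}$. Also $\Gamma\le N^{H(1-\omega)+7\delta}+N^{2/3-\kappa}$. So (3.9) and (3.13) give, with high probability,

$$\chi_i^--\epsilon_N\le\chi_i\le\chi_i^++\epsilon_N,\qquad\epsilon_N=CN^{H(1-\omega)-2/3+7\delta}+o(1).\tag{3.14}$$

Suppose $H<4/5$. Then $\omega=1/6$ and $5H/6<2/3$, so $\epsilon_N\to0$ if $\delta$ is small enough. Since $\chi_i^+$ and $\chi_i^-$ have the same limit law, the bounded variable $\arctan\chi_i^+-\arctan\chi_i^-$ has mean tending to 0. By (3.14), its negative part tends to 0 in probability, and hence so does the variable itself. Tightness and (3.14) then give $\chi_i-\chi_i^-\to0$ in probability. Taking differences in $i$ proves (a) with $\lambda_i-2\sqrt M$ in place of $\lambda_i^*$.

Suppose $H\ge4/5$. Then $H(1-\omega)=H/(2-H)\ge2/3$. As $\delta$ is arbitrarily small, (3.14) proves (b) with the same replacement.

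It remains to compare the centerings. On $\Omega_N$,

$$2\sqrt M=2\sqrt N+\Delta(N)/\sqrt N+O(N^{2H-3/2+4\delta}).$$

For small $\delta$, the error is $o(N^{1/6})$ if $H<4/5$. It is admissible in (b) because $2H-1\le H/(2-H)$.

One passes from $\Theta_N$ to $\Delta(N)$ in two steps. Replacing $h_q(X_j)$ by $\eta_{q,j}$ costs $O(\sqrt N)$ in $L^2$, by (3.3) and $\|g_q\|_2\le1$. Then replacing $g_q$ by $\tilde g_q$ costs, in $L^1$, at most

$$N\sum_{q=m}^Q\int_0^1|g_q-\tilde g_q|=O(Na^{1-\varepsilon})\qquad\text{for every }\varepsilon>0.$$

Here we used (R1) and the fact that $g_q\in L^p(0,1)$ for every finite $p$. Hence $\Theta_N-\Delta(N)=o_P(N^{2/3})$, which completes the proof. □

## 4. Proof of Theorem 1.1

Since $Eh_q(X_i)h_q(X_j)=r(i-j)^q$, the Cauchy–Schwarz inequality gives

$$E\Theta_{N,q}(g)^2\le N\|g\|_2^2\sum_{|n|<N}|r(n)|^q.\tag{4.1}$$

Condition (3.1) holds with any exponent $D'\in(0,D)$ such that $mD'<1$. We apply Theorem 3.1 with such a $D'$, and write $H'=1-mD'/2$.

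For (iv), choose $mD'>2/5$. Then $H'<4/5$, and the centering in Theorem 3.1(a) cancels in $\lambda_1-\lambda_i$.

For (i), choose $mD'>2/3$. Then (4.1) gives $\Theta_N=O_P(N^{H'})=o_P(N^{2/3})$, and Theorem 3.1(a) yields (1.1).

Now let $mD<1$. By Karamata's theorem, $N\sum_{|n|<N}|r(n)|^q$ is $O(d_N^2)$ for $q=m$ and $o(d_N^2)$ for $q>m$. By Dobrushin and Major (1979) and Taqqu (1979), the finite-dimensional distributions of

$$Z_{m,N}(t)=d_N^{-1}\sum_{j\le Nt}H_m(X_j)$$

converge to those of $Z_m$. Hence, for step functions $g$,

$$d_N^{-1}\Theta_{N,m}(g)\to_d\frac1{\sqrt{m!}}\int_0^1g\,dZ_m,$$

jointly with those distributions. By (4.1), this extends to all $g\in L^2(0,1)$, and the terms of $\Theta_N$ with $q>m$ are negligible. Therefore

$$\big(d_N^{-1}\Theta_N,\,Z_{m,N}(t_1),\dots,Z_{m,N}(t_p)\big)\to_d\big(I,\,Z_m(t_1),\dots,Z_m(t_p)\big).\tag{4.2}$$

By (3.3) and $\sqrt N=o(d_N)$, the left side of (4.2) differs by $o_P(1)$ from a function of $V$. So if $H'<4/5$, Theorem 3.1(a) shows that it converges jointly with $(N^{-1/6}\lambda_i^*)_{i\le k}$, and that the two limits are independent. Part (ii) now follows from

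$$\lambda_i-2\sqrt N=\lambda_i^*+\frac{d_N}{\sqrt N}\cdot\frac{\Theta_N}{d_N}.\tag{4.3}$$

In case (iii) we have $N^{1/6}=o(d_N/\sqrt N)$. Since $H/(2-H)<H$, we can choose $D'$ so close to $D$ that $H'/(2-H')<H$. Whichever part of Theorem 3.1 applies then gives $\lambda_i^*=o_P(d_N/\sqrt N)$. Thus (iii) follows from (4.2) and (4.3).

Finally, the left side of (1.4) differs from $J_m(y)Z_{m,N}(t)/m!$ by $o_P(1)$ [Dehling and Taqqu (1989), Theorem 3.1]. Together with (4.2) and the independence established above, this proves the joint convergence. □
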